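\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lp}{\lessapprox}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}

\title{Optimal Bounds on the Number of Topics and Mixture Components\\ via Spectral Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods select the number $K$ of components of a mixture by counting the singular values of a second-order moment that stand above the noise. When many components overlap, far fewer than $K$ singular values do. We determine how accurately $K$ can still be found in this regime, for a general family of components drawn from a known prior. The answer depends on one quantity, an effective number $r$ of visible singular values. We prove that the model is locally asymptotically normal in $K$, with Fisher information $r/2$ for $\log K$. An explicit quadratic statistic estimates $K$ with a Gaussian error of standard deviation $K\sqrt{2/r}$, no procedure does better, and the posterior of $K$ is asymptotically the same Gaussian. Thus second-order moments are as good for counting as the full likelihood. We compute $r$ for \emph{latent Dirichlet allocation}, the \emph{single-topic model} and the \emph{Gaussian mixture model}. We also show that the range of the theorem, up to $K^{1-\eta}$ visible singular values, has the best possible exponent.
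\end{abstract}

\section{Introduction}

Topic models such as latent Dirichlet allocation (LDA) \cite{BNJ03}, and mixture models in general, explain data by $K$ latent components. Most learning algorithms need $K$ as an input. The Bayesian remedy is to put a prior on $K$ \cite{RG97,MH18}, but the likelihood of each candidate is then an integral over all components and weights.

Cheng, He and Liu \cite{CHL15} proposed to bound $K$ from the second-order moment alone, for LDA and for Gaussian mixtures. Their lower bound counts the singular values above the noise level. Their upper bound uses a different idea. If the components are drawn from a known prior, the \emph{size} of the top singular value decreases with $K$, so it carries information about components that cannot be seen individually. The two bounds do not meet, and in their simulations the upper bound stays away from the truth as the data grow. This leaves two questions. How narrow can two-sided bounds on $K$ be? And how much is lost by using only second-order moments?

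Later theory has concentrated on recovering $K$ exactly. This is possible for topic models with anchor words \cite{BBW20} and for mixtures with linearly independent components \cite{KM21}. For separated Gaussian mixtures the minimax rates were found recently \cite{LZ26,GN26}, and the cost is exponential in $K$ when the means are close. The posterior of $K$ is consistent when $K$ is fixed \cite{Nob94,GHN21}, and when it grows slowly under a separation condition \cite{OL23}. It is also known to be sensitive to the prior on the components \cite{RG97} and to misspecification \cite{CCB21}. These results do not say what can be learned about $K$ before the components are resolved.

The work closest in spirit concerns other models. Jung, Chung and Lee \cite{JCL20} estimate the number of weak spikes of known strength in a Wigner matrix by a linear spectral statistic. Second-order methods are standard for cluster point processes, including those with many overlapping clusters \cite{Waa07}. The spectrum that we use also governs the distance between a permutation mixture and a product law \cite{HNW24,JWX25}. In our problem both laws under comparison are mixtures, and both are far from the corresponding product law.

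In this paper we answer both questions for overlapping components, with sharp constants. To our knowledge this is the first efficiency theory for the number of components in that regime. Our contributions are the following.
\begin{itemize}
\item[(1)] For a general component family, we show that the log-likelihood ratio between nearby values of $K$ is asymptotically linear in one quadratic statistic. The Fisher information for $\log K$ is $r/2$, where $r$ is an explicit function of the spectrum of the second-order moment (Theorem~\ref{thm:lan}).
\item[(2)] We obtain upper and lower bounds $\hat K(1\pm z\sqrt{2/r})$ with asymptotically exact coverage, a matching lower bound for all estimators, and a Bernstein--von Mises theorem for $K$ (Theorem~\ref{thm:count}).
\item[(3)] We compute $r$ for topic models and Gaussian mixtures. For $N$ samples of a Gaussian mixture in fixed dimension $m$, the best relative error is of order $(\log(N/K))^{-m/2}$ over a polynomial range of $N$. On the torus we follow the error down to $K^{1/2+o(1)}$, where it drops to zero (Theorem~\ref{thm:torus}).
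\item[(4)] We show that the Dirichlet parameter of the weights has to be known. Otherwise, when $r=K^{o(1)}$, no method can determine $K$ within a constant factor (Theorem~\ref{thm:unknown}).
\end{itemize}

Section~\ref{sec:main} contains the general results, and Section~\ref{sec:models} applies them to specific models. Section~\ref{sec:disc} treats an unknown Dirichlet parameter and concludes. Tail bounds and variance calculations are in the appendix.

\section{Analyze the Number of Components}\label{sec:main}

\begin{table}[t]
\centering
\caption{Notation}\label{tbl}
\begin{tabular}{ll}
\hline\hline
Notation & Definition\\
\hline
$N$, $K$ & Number of observations, number of components\\
$f_\theta$, $H$ & Component density, prior on $\theta$\\
$w$, $a$ & Mixture weights, their Dirichlet parameter\\
$f$, $R_\theta$ & First-order moment $\E f_\theta$, ratio $f_\theta/f$\\
$\lambda_j$, $\phi_j$, $\psi_j$ & Spectrum of the second-order moment, singular functions\\
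$t$ & Effective number of observations per component\\
$s_j$ & Visibility of the $j$-th singular value\\
$r$ & Effective number of visible singular values\\
$Q$, $Z$ & Quadratic statistic, its standardization\\
$\Delta$ & Optimal standard error for $K$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Notation and Problem Formulation}

Let $\{f_\theta\}$ be a family of probability densities, $H$ a prior on $\theta$, and $a>0$. We write $P_K$ for the law of a sample generated as follows.
\begin{enumerate}
\item Draw weights $w\sim\mathrm{Dir}(a,\dots,a)$ and, independently, components $\theta_1,\dots,\theta_K\sim H$.
\item Draw $X_1,\dots,X_N$ independently from $\sum_k w_kf_{\theta_k}$.
\end{enumerate}
We let $K\to\infty$. The family, the sample space, $H$, $a$ and $N\ge3$ may all vary along the sequence, with $a$ bounded away from zero. They are known, and they are held fixed when two values of $K$ are compared. Table~\ref{tbl} lists the notation.

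Put $f=\E f_\theta$ and $R_\theta=f_\theta/f$. We assume that $R_\theta(x)$ is square integrable under $H\otimes f$. It then has a singular value decomposition
\[
R_\theta(x)=1+\sum_{j\ge1}\sqrt{\lambda_j}\,\phi_j(\theta)\psi_j(x),\qquad 1\ge\lambda_1\ge\lambda_2\ge\dots>0,
\]
where the $\phi_j$ are centered and orthonormal under $H$, and the $\psi_j$ under $f$. The second-order moment is
\[
\mathbf M_2(x,x')=\E[f_\theta(x)f_\theta(x')]=f(x)f(x')\Big(1+\sum_j\lambda_j\psi_j(x)\psi_j(x')\Big).
\]
Define
\begin{equation}\label{eq:r}
t=N\,\E\|w\|^2=\frac{N(a+1)}{Ka+1}\asymp\frac NK,\qquad
s_j=\frac{t\lambda_j}{1+t\lambda_j},\qquad r=\sum_js_j^2,\qquad \Delta=K\sqrt{\frac2r}.
\end{equation}
Let $S=\mathrm{diag}(s_j)$ and $A=S(I-S)$, acting on $\ell^2$. We use the feature maps
\[
\xi(\theta)=S^{1/2}(\phi_j(\theta))_j,\qquad \chi(x)=A^{1/2}(\psi_j(x))_j .
\]
Thus $\E\xi=0$ and $\E[\xi\otimes\xi]=S$. Our statistic is
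\begin{equation}\label{eq:Q}
Q=\frac1N\sum_{i\ne i'}\ip{\chi(X_i)}{\chi(X_{i'})},\qquad Z=\frac{r-Q}{\sqrt{2r}} .
\end{equation}

We assume that $r\to\infty$ and that, for a fixed $\eta\in(0,1)$ and independent $\theta\sim H$ and $X\sim f$,
\begin{enumerate}[label=(A\arabic*)]
\item $\E\big[\|\xi(\theta)\|^2;\ \|\xi(\theta)\|^2>K^{1-\eta}\big]\le K^{-\eta}$;
\item $t\,\E\big[R_\theta(X)^2;\ R_\theta(X)>K^{1-\eta}/\log N\big]\le K^{-\eta}$;
\item $\min\{a,\,t\lambda_1\}\le K^{o(1)}$.
\end{enumerate}
The first two conditions express overlap. Since $\E\|\xi\|^2=\tr S$, condition (A1) says that fewer than $K$ singular values are visible and that no component stands out. Condition (A2) says that no observation can be attributed to its component. Condition (A3) holds whenever $a$ is fixed. From $r\le\tr S\le t\,\E R_\theta(X)^2$ we get
\begin{equation}\label{eq:rsmall}
r\le\tr S\le K^{1-\eta}+1,\qquad r=o(N).
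\end{equation}

We write $x\lp y$ for $x\le K^{o(1)}y$, and $f(B)=\int_Bf$. Norms and inner products of operators and tensors are Hilbert--Schmidt unless marked otherwise. In particular $\|S\|=\sqrt r$. For any weight vector $w$ we put $v=\sqrt{N/t}\,w$, and we abbreviate $\xi_k=\xi(\theta_k)$.

\subsection{Solution Outline}

The empirical coefficient $N^{-1/2}\sum_i\psi_j(X_i)$ has variance about $1+t\lambda_j$. If these coefficients were independent Gaussians, the information for $\log t$ would be $r/2$ and the score would be close to $(Q-r)/2$. This is the approximation behind the Whittle likelihood \cite{Whi53}. The task is to prove that no other feature of the sample carries more information.

We move the weights along a segment from one value of $K$ to another, and differentiate the expectation of an arbitrary bounded function of the sample. There are three steps.
\begin{enumerate}[(1)]
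\item We set aside a vanishing fraction of the components. Their random weights, together with the sampling noise, make the expectation a smooth function of the other components, with bounds free of the dimension.
\item An approximate integration by parts shows that the derivative is the covariance with a quadratic form $T$ in the observed and latent variables.
\item A variance calculation replaces $T$ by the observable $Q$.
\end{enumerate}
The first step loses factors $K^{o(1)}$, but these only multiply errors that are polynomially small. This is why the constant is sharp. Extracting a smooth part from the law of a random variable is a known device for limit theorems in total variation \cite{BC16}. The second step follows the Lindeberg and Stein methods \cite{Cha06}.

\subsection{Convergence of the Likelihood Ratio}

\begin{theorem}\label{thm:lan}
Assume (A1)--(A3) and $r\to\infty$. Let $K'=K+(h+o(1))\Delta$ be an integer, with $h\in\mathbb R$ fixed. Then under $P_K$,
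\[
\log\frac{dP_{K'}}{dP_K}=hZ-\frac{h^2}2+o_P(1),\qquad Z\Rightarrow\mathcal N(0,1).
\]
Moreover, for every $z>0$,
\begin{equation}\label{eq:tv}
\big\|\one_{|Z|\le z}\big(P_{K'}-e^{hZ-h^2/2}P_K\big)\big\|_{\rm TV}\to0 .
\end{equation}
\end{theorem}

The proof compares weight vectors that share a small random part. Let $g$ be the probability density proportional to $\exp(-1/(1-u^2))$ on $(-1,1)$. Call two random probability vectors $w^0,w^1$, with zero entries allowed, \emph{matched} if the following hold.
\begin{enumerate}[(a)]
\item Their first $2n$ entries, the \emph{reservoir}, coincide. Here $n\asymp K/\log K$, and the $i$-th pair of entries is
\[
\bar w_i\Big(\frac12\pm\frac{u_i}{4\sqrt{1+a}}\Big),
\]
with nonrandom $\bar w_i\ge1/K$ and independent $u_i\sim g$.
\item The other entries, the \emph{main} entries, are not random.
\item All entries are $O(K^{-1}\log K)$. For each vector, $\sum v_k^2$ is $o(1)$ over the reservoir and $1+o(1)$ over the main entries.
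\end{enumerate}
The random part of $\|v\|^2$ is a sum of $n$ independent terms of size $\lp1/K$. Hence, by \eqref{eq:rsmall},
\begin{equation}\label{eq:vconc}
\|v\|^2=\E\|v\|^2+o_P(r^{-1/2}).
\end{equation}
Put $h(w)=\sqrt{r/2}\,(1-\E\|v\|^2)$. Call a matched pair \emph{close} if $h(w^0)$ and $h(w^1)$ are bounded and
\begin{equation}\label{eq:close}
\|w^0-w^1\|_1+\|v^0-v^1\|^2=O(r^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lan}]
We connect the two Dirichlet laws by two close pairs and apply Lemma~\ref{lem:pair} below to each.

Let $K_0\le K_1$ be the numbers $K,K'$ in order, and let $h_i=\lim(K_i-K)/\Delta$. Let $\gamma_k$ be independent Gamma variables of shape $a$ and mean one. Their tails are subexponential, uniformly in $a$. Put $w^i_k=\gamma_k/\sum_{l\le K_i}\gamma_l$ for $k\le K_i$, and $w^i_k=0$ otherwise. Then the largest weight is $O_P(K^{-1}\log K)$, and
\[
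\|v^i\|^2=\frac K{K_i}+O_P(K^{-1/2})=1-(h_i+o_P(1))\sqrt{2/r}.
\]
For $k\le K_0$ we have $w^1_k=(1-\varepsilon)w^0_k$, with $\varepsilon=O_P(r^{-1/2})$.

Choose two disjoint sets $I_0,I_1$, each made of $\lfloor K/\log K\rfloor$ pairs of indices at most $K_0$. Let $w^*$ be the probability vector that equals $w^0$ on $I_0$, equals $w^1$ on $I_1$, and is proportional to $w^1$ elsewhere. The ratio $w^*_k/w^1_k$ is $1+O_P(r^{-1/2})$ on $I_0$ and $1+o_P(r^{-1/2})$ off it. Since $I_0$ carries a fraction $o_P(1)$ of $\|v^1\|^2$, we get $\|v^*\|^2=\|v^1\|^2+o_P(r^{-1/2})$. Both $(w^0,w^*)$ and $(w^*,w^1)$ satisfy \eqref{eq:close} in probability.

Within a pair, the ratio $\gamma_k/(\gamma_k+\gamma_{k'})$ is $\mathrm{Beta}(a,a)$ and is independent of the sum. Write it as $\frac12+u/(4\sqrt{1+a})$. On $[-1,1]$ the density of $u$ is at least a constant times $\Gamma(a+\frac12)/(\Gamma(a)\sqrt{1+a})$, which is bounded below. So we may generate $u$ by marking the pair with a fixed positive probability and drawing $u\sim g$ if it is marked.

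Take as reservoir the marked pairs of $I_0$ with $\gamma_k+\gamma_{k'}\ge3/2$. By the Paley--Zygmund inequality and the law of large numbers, their number is of order $K/\log K$. Condition on all the weight variables except the $u$'s of these pairs. Off $I_0$, both $w^0$ and $w^*$ depend on $I_0$ only through pair sums. So, after relabeling, $(w^0,w^*)$ is a close pair. By \eqref{eq:vconc}, $h(w^0)\to h_0$ and $h(w^*)\to h_1$. The same construction in $I_1$ makes $(w^*,w^1)$ a close pair.

The bounds in these statements hold in probability. This suffices: Lemma~\ref{lem:pair} holds along every sequence, hence uniformly under any given bounds. We apply it to both pairs and average over the conditioning. This gives \eqref{eq:tv} and shows that $Z$ is tight under $P_K$ and $P_{K'}$.

Letting $z\to\infty$ in \eqref{eq:tv}, every subsequential limit $Z_\infty$ of $Z$ under $P_K$ satisfies $\E e^{hZ_\infty-h^2/2}=1$. Every real $h$ is allowed, because $\Delta\to\infty$. Thus $Z_\infty$ is standard normal. The expansion of the likelihood ratio follows from \eqref{eq:tv} and tightness.
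\end{proof}

\begin{lemma}\label{lem:pair}
Let $w^0,w^1$ be a close pair and $h_i=h(w^i)$. Let $P^i$ be the law of the sample with weights $w^i$ and independent components from $H$. Then $Z$ is tight under both laws, and for every $z>0$,
\[
\big\|\one_{|Z|\le z}\big(e^{-h_0Z+h_0^2/2}P^0-e^{-h_1Z+h_1^2/2}P^1\big)\big\|_{\rm TV}\to0 .
\]
\end{lemma}

The next subsection proves this lemma.

\subsection{Spectral Structure of the Score}\label{sec:score}

Fix a weight vector $w$ satisfying (a)--(c). Given the latent variables, the sampling density is $Rf$ with $R=\sum_kw_kR_{\theta_k}$. Define the linear map
\[
\cE y=N^{-1/2}\sum_j(1-s_j)^{-1/2}y_j\psi_j,\qquad y\in\ell^2 .
\]
Then $w_k(R_{\theta_k}-1)=\cE(v_k\xi_k)$, so $R=1+\cE(\sum_kv_k\xi_k)$.

We first bound the density from below. Let $q$ be the unweighted average of $R_{\theta_k}$ over the reservoir, and put
\[
B_0=\{q<\tfrac12\},\qquad\tilde R=R+\one_{B_0},\qquad\omega=\frac1{1+f(B_0)},\qquad\kappa=\frac n{8K}\asymp\frac1{\log K}.
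\]
By Lemma~\ref{lem:density}, $N\,\E f(B_0)\to0$. At a cost $o(1)$ in total variation, we may therefore sample from $\omega\tilde Rf$, and we do so throughout this subsection. Each reservoir weight is at least $1/(4K)$. So the reservoir terms of $R$ together with $\one_{B_0}$ are at least $2\kappa$ everywhere.

Write
\[
y=\sum_{\rm main}v_k\xi_k,\qquad\nu=\sum_{\rm main}v_k^2,\qquad w_{\rm m}=\sum_{\rm main}w_k .
\]
Then $\tilde R=R_0+\cE(y+Cu)$, where $R_0$ depends on neither $u$ nor the main components. The operator $C:\mathbb R^n\to\ell^2$ has columns
\[
\frac{\sqrt{N/t}\,\bar w_i}{4\sqrt{1+a}}\,(\xi_{2i-1}-\xi_{2i}).
\]
Lemma~\ref{lem:cov} gives an event $\cG$, which depends only on the reservoir components and has probability tending to one, on which
\begin{equation}\label{eq:good}
CC^*+I-S\succeq K^{-o(1)}I .
\end{equation}

Let $F$ be a function of the sample with $|F|\le1$. Given the reservoir components, define a polynomial on $\ell^2$ by
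\[
G(y)=\E_u\int F(x_1,\dots,x_N)\prod_{i=1}^N\omega\,\big(R_0+\cE(y+Cu)\big)(x_i)\,f(x_i)\,dx_i .
\]
At the random point $y$ it is the expectation of $F$ given all the components. Let $\cY=\{y:w_{\rm m}+\cE y\ge-\kappa\}$. This set is convex, and $\tilde R\ge\kappa$ on it for every $u\in[-1,1]^n$. It contains $\sum v'_k\xi(\theta_k)$ for any nonnegative weights $w'$ of total at most $w_{\rm m}+\kappa$.

Finally, put $W_i=\chi(X_i)/\tilde R(X_i)$ and $Y=S^{1/2}y$, and define
\begin{equation}\label{eq:T}
T=\frac1N\sum_{i\ne i'}\ip{W_i}{W_{i'}}+\frac2{\nu\sqrt N}\sum_i\ip{W_i}Y+\frac1{\nu^2}\sum_{k\ne l\ \rm main}v_kv_l\ip{\xi_k}{S\xi_l}.
\end{equation}

\begin{lemma}\label{lem:score}
Condition on reservoir components in $\cG$, and let $J=\ip{\E\nabla^2G(y)}S$. Uniformly in $F$ and in the main index $k$, we have $|J|\lp\sqrt r$ and
\begin{align}
\frac{\partial}{\partial v_k}\E G(y)&=v_k\big(J+O(K^{-\eta/3}\sqrt r)\big),\label{eq:s1}\\
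\E[FT]&=J+O(K^{-\eta/3}\sqrt r).\label{eq:s2}
\end{align}
With $G$ unchanged, \eqref{eq:s1} and the bound on $J$ hold for any main weights of size $O(K^{-1}\log K)$ and total at most $w_{\rm m}+\kappa$.
\end{lemma}

\begin{lemma}\label{lem:var}
We have $Q=r\|v\|^2+T+o_P(\sqrt r)$, and $T/\sqrt r$ is uniformly integrable. Also, for any weights with $\max_kw_k\lp1/K$ and $\|v\|=O(1)$, with no reservoir and no change of the sampling density, $Q=r\|v\|^2+O_P(\sqrt r)$.
\end{lemma}

Lemma~\ref{lem:var} is proved in Appendix~\ref{apd:var}.

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $w^\tau=(1-\tau)w^0+\tau w^1$ and $h_\tau=h(w^\tau)$, and use dots for derivatives in $\tau$. We have
\[
h_\tau=(1-\tau)h_0+\tau h_1+\sqrt{r/2}\,\tau(1-\tau)\|v^0-v^1\|^2 .
\]
So $h_\tau$ and $\dot h_\tau$ are bounded, and every $w^\tau$ satisfies (a)--(c). Moreover $\dot\nu/2=-\dot h_\tau/\sqrt{2r}$, and $\sum_k|\dot v_k|v_k\lp r^{-1/2}$ by \eqref{eq:close}. Lemma~\ref{lem:score} then gives, uniformly in $F$ and $\tau$,
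\[
\frac d{d\tau}\E_\tau[\one_\cG F]=-\dot h_\tau\,\E_\tau\Big[\one_\cG F\frac T{\sqrt{2r}}\Big]+o(1).
\]
Now let $F_\tau=F\one_{|Z|\le z}\exp(-h_\tau Z+h_\tau^2/2)$, which is bounded. By the product rule,
\[
\frac d{d\tau}\E_\tau[\one_\cG F_\tau]=-\dot h_\tau\,\E_\tau\Big[\one_\cG F_\tau\Big(\frac T{\sqrt{2r}}+Z-h_\tau\Big)\Big]+o(1).
\]
By Lemma~\ref{lem:var} and \eqref{eq:vconc}, $Z=h_\tau-T/\sqrt{2r}+o_P(1)$. Hence $Z$ is tight, and uniform integrability shows that the last derivative is $o(1)$. Integrate over $\tau\in[0,1]$, use $\Pr(\cG)\to1$, and take the supremum over $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
We use Lemmas~\ref{lem:smooth} and~\ref{lem:ibp} below. The first bounds all derivatives of $G$ of fixed order, and gives $|J|\lp\sqrt r$. The left side of \eqref{eq:s1} is $\E\ip{\nabla G(y)}{\xi_k}$. So \eqref{eq:s1} is Lemma~\ref{lem:ibp}(2) with $\Gamma=\nabla G$, applied conditionally on the other components.

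For \eqref{eq:s2}, write $\mathbf G=\E\nabla^2G(y)$. Differentiating the definition of $G$ once and twice gives
\begin{align*}
\E\Big[F\,N^{-1/2}\sum_iW_i\,\Big|\,y\Big]&=S^{1/2}(I-S)\nabla G(y),\\
\E\Big[F\,N^{-1}\sum_{i\ne i'}\ip{W_i}{W_{i'}}\,\Big|\,y\Big]&=\ip{\nabla^2G(y)}{S(I-S)^2}.
\end{align*}
So the first term of $T$ contributes $\ip{\mathbf G}{S(I-S)^2}$. By Lemma~\ref{lem:ibp}(1) and $\|A\|\le\sqrt r$, the second contributes
\[
\frac2\nu\sum_kv_k\ip{\E[\nabla G(y)\otimes\xi_k]}A=2\ip{\mathbf G}{S^2(I-S)}+O(K^{-\eta/3}\sqrt r).
\]

For the third term fix $k\ne l$ with $v_l>0$, and let $\Gamma(y')=v_l^{-1}\E[G(y'+v_l\xi)\xi]$. We consider it on the convex set of $y'\in\cY$ with $y'+v_l\xi\in\cY$ almost surely. Lemma~\ref{lem:ibp}(1), applied to $\nabla^pG$, shows that $\|\nabla^p\Gamma\|\lp1$ for each fixed $p$. It also identifies $\nabla\Gamma(y')$ with $S\,\E\nabla^2G(y'+v_l\xi)$, up to an error $\lp K^{-\eta/2}$. Applying the same lemma to $\Gamma$ and $\xi_k$ gives
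\[
\big\|\E[G(y)\,\xi_l\otimes\xi_k]-v_kv_l\,S\mathbf GS\big\|\lp v_kv_lK^{-\eta/2}.
\]
Since $\sum_{k\ne l}v_k^2v_l^2=\nu^2+O(K^{-1+o(1)})$, the third term contributes $\ip{\mathbf G}{S^3}+O(K^{-\eta/3}\sqrt r)$. The three contributions add up to $J$, because
\[
S(I-S)^2+2S^2(I-S)+S^3=S.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:smooth}
On $\cG$, for each fixed $p\ge1$, we have $\|\nabla^pG(y)\|\lp1$ uniformly in $y\in\cY$ and $F$.
\end{lemma}
\begin{proof}
Put $\tilde G(c,e)=G(y+Cc+(I-S)^{1/2}e)$ for $c\in\mathbb R^n$ and $e\in\ell^2$. By \eqref{eq:good}, the map $(c,e)\mapsto Cc+(I-S)^{1/2}e$ has a linear right inverse of operator norm $\lp1$. So it is enough to bound the derivatives of $\tilde G$ at zero.

The variable $c$ shifts the density of $u$ to $\prod_ig(u_i-c_i)$. The variable $e$ adds $N^{-1/2}\sum_je_j\psi_j$ to $\tilde R$. For index tuples $\mathbf i$ and $\mathbf j$ of lengths $p_1$ and $p_2$, this gives $\partial_{c_{\mathbf i}}\partial_{e_{\mathbf j}}\tilde G(0)=\E[F\,b_{\mathbf i}\Psi_{\mathbf j}]$, where
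\[
b_{\mathbf i}=(-1)^{p_1}\frac{\partial_{u_{\mathbf i}}\prod_ig(u_i)}{\prod_ig(u_i)},\qquad
\Psi_{\mathbf j}=N^{-p_2/2}\sum_{l_1,\dots,l_{p_2}\ \rm distinct}\ \prod_{m=1}^{p_2}\frac{\psi_{j_m}(X_{l_m})}{\tilde R(X_{l_m})}.
\]

Given $u$, the vectors $(\psi_j(X_l)/\tilde R(X_l))_j$ are independent and centered, with covariance at most $\kappa^{-1}I$. Terms of $\Psi$ that use different sets of observations are orthogonal. Hence for any coefficients $x_{\mathbf j}$,
\[
\E\Big[\Big(\sum_{\mathbf j}x_{\mathbf j}\Psi_{\mathbf j}\Big)^2\,\Big|\,u\Big]\le p_2!\,\kappa^{-p_2}\sum_{\mathbf j}x_{\mathbf j}^2 .
\]
For $m\ge1$, the variable $g^{(m)}(u_i)/g(u_i)$ is centered and has finite variance. So $b_{\mathbf i}$ and $b_{\mathbf i'}$ are orthogonal unless the two tuples have the same set of entries, and at most $p^p$ tuples share a set. Hence $\E(\sum x_{\mathbf i}b_{\mathbf i})^2\le C_p\sum x_{\mathbf i}^2$.

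Applying the two bounds in turn,
\[
\E\Big(\sum x_{\mathbf{ij}}b_{\mathbf i}\Psi_{\mathbf j}\Big)^2\le C'_p\,\kappa^{-p}\sum x_{\mathbf{ij}}^2 .
\]
The claim follows from the Cauchy--Schwarz inequality and duality.
\end{proof}

\begin{lemma}\label{lem:ibp}
Let $0\le v\lp K^{-1/2}$ be a scalar and $y\in\ell^2$ a fixed point. Let $\Gamma$ be a smooth map into a Hilbert space. Suppose that $\|\nabla^p\Gamma\|\lp1$ for each fixed $p\ge1$, on a convex set that contains $y$ and, almost surely, $y+v\xi$.
\begin{enumerate}[(1)]
\item $\big\|\E[\Gamma(y+v\xi)\otimes\xi]-v\,\E[\nabla\Gamma(y+v\xi)]S\big\|\lp vK^{-\eta/2}$.
\item If $\Gamma$ takes values in $\ell^2$, then $\big|\E\ip{\Gamma(y+v\xi)}\xi-v\ip{\E\nabla\Gamma(y+v\xi)}S\big|\lp vK^{-\eta/2}\sqrt r$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:rsmall}, $\|\E\nabla\Gamma(y+v\xi)-\nabla\Gamma(y)\|\lp v\,\E\|\xi\|\lp K^{-\eta/2}$. So we may put $\nabla\Gamma(y)$ in both statements. It remains to bound $\E[\varrho\otimes\xi]$ and $\E\ip\varrho\xi$, where
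\[
\varrho=\Gamma(y+v\xi)-\Gamma(y)-v\nabla\Gamma(y)\xi .
\]
Let $\Omega=\{\|\xi\|^2\le K^{1-\eta}\}$. Off $\Omega$ we use $\|\varrho\|\lp v\|\xi\|$. On $\Omega$ we have $v\|\xi\|\lp K^{-\eta/2}$, and Taylor's formula gives
\[
\varrho=\sum_{p=2}^{\lceil6/\eta\rceil}\frac{v^p}{p!}\nabla^p\Gamma(y)[\xi^{\otimes p}]+O(vK^{-2}).
\]

(1) Contract $\nabla^p\Gamma(y)$ with one copy of $\xi$. Since $S\preceq I$, the result has mean square norm $\lp1$. On $\Omega$, each of the other $p-1$ copies has norm at most $K^{(1-\eta)/2}$. Together with (A1) this gives $\E\|\varrho\|^2\lp v^2K^{-\eta}$. By Bessel's inequality, $\|\E[\varrho\otimes\xi]\|^2\le\E\|\varrho\|^2$.

(2) Let $\xi'$ be an independent copy of $\xi$, with corresponding event $\Omega'$. Since $\E\ip\xi{\xi'}^2=r$,
\[
\big\|\E[\xi^{\otimes(p+1)};\Omega]\big\|^2=\E\big[\ip\xi{\xi'}^{p+1};\Omega\cap\Omega'\big]\le K^{(1-\eta)(p-1)}r .
\]
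So each Taylor term contributes $\lp vK^{-\eta/2}\sqrt r$. The remainder contributes $O(v/K)$. The complement of $\Omega$ contributes $\lp vK^{-\eta}$ by (A1).
\end{proof}

\subsection{Analysis of the Number of Components}

Suppose that $K$ is known to lie in $[K_0,2K_0]$. The factor $2$ could be any constant. We attach a subscript $k$ to the quantities in \eqref{eq:r} and \eqref{eq:Q} when they are computed for a trial value $k$. The mean of $Q_k/r_k$ is close to $k/K$, which suggests the map $\Theta(k)=kr_k/Q_k$. We estimate $K$ in two steps, following Le Cam's discretized one-step construction \cite{LY00}.

First, let $\tilde K$ be the point nearest to $\Theta(K_0)$ on an integer grid of spacing $\lceil\Delta_{K_0}\rceil$ in $[K_0,2K_0]$. Secondly, put
\[
\hat K=\Theta(\tilde K),\qquad\hat\Delta=\hat K\sqrt{2/r_{\tilde K}} .
\]
This takes two evaluations of a quadratic statistic. No mixture is fitted.

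\begin{theorem}\label{thm:count}
Assume (A1)--(A3) and $r\to\infty$ at $K_0$. Let $\Phi$ be the standard normal distribution function. For every sequence $K\in[K_0,2K_0]$ and every $z>0$, the following hold.
\begin{enumerate}[(1)]
\item Under $P_K$, $(\hat K-K)/\Delta_K\Rightarrow\mathcal N(0,1)$. In particular,
\[
P_K\big(\hat K-z\hat\Delta\le K\le\hat K+z\hat\Delta\big)\to2\Phi(z)-1 .
\]
\item Every estimator $K^\dagger$ satisfies
\[
\lim_{M\to\infty}\liminf_{K_0\to\infty}\ \max_{|k-K|\le M\Delta_K}P_k\big(|K^\dagger-k|>z\Delta_K\big)\ge2(1-\Phi(z)).
\]
\end{enumerate}
Suppose instead that $K$ has a prior proportional to $\pi(k/K_0)$ on $[K_0,2K_0]$, where $\pi$ is fixed, positive and continuous.
\begin{enumerate}[(1)]\setcounter{enumi}{2}
\item The total variation distance between the posterior of $K$ and the law on the integers proportional to $\exp(-(k-\hat K)^2/(2\hat\Delta^2))$ tends to zero, in probability under the joint law of $K$ and the sample.
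\end{enumerate}
\end{theorem}
\begin{proof}
On $[K_0,2K_0]$, both $t$ and each $s_j$ decrease by at most a factor $2$. So the assumptions hold throughout, with $\eta/2$ in place of $\eta$. Also $r_k/r_K\to1$ whenever $k/K\to1$. Write $\Delta=\Delta_K$.

(1) The last claim of Lemma~\ref{lem:var}, with reference value $K_0$, gives $Q_{K_0}/r_{K_0}=K_0/K+O_P(r^{-1/2})$. Thus $\tilde K=K+O_P(\Delta)$. With probability arbitrarily close to one, $\tilde K$ is then one of boundedly many nonrandom grid points. It suffices to study $\Theta(k)$ for nonrandom $k$ with $(K-k)/\Delta\to h$.

Let $k'=k+\lceil\Delta\rceil$. By Theorem~\ref{thm:lan}, the laws $P_k,P_{k'},P_K$ are mutually contiguous. We compute $\log(dP_{k'}/dP_k)$ from that theorem in two ways, centered at $k$ and centered at $K$. Comparing the results gives $Z_k=Z_K+h+o_P(1)$. Therefore
\begin{equation}\label{eq:onestep}
\Theta(k)=\frac k{1-Z_k\sqrt{2/r_k}}=K+\Delta\,(Z_K+o_P(1)).
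\end{equation}
The same expansion holds for $\hat K$, and $\hat\Delta/\Delta\to1$ in probability.

(2) By Theorem~\ref{thm:lan}, the local experiments converge to $\{\mathcal N(h,1)\}_{h\in\mathbb R}$. The H\'ajek--Le Cam theorem \cite{LY00} bounds the local minimax risk below by the minimax risk in this limit. For the loss $\one_{|x|>z}$ that risk is $2(1-\Phi(z))$.

(3) A draw from the posterior has the same joint law with the sample as $K$ has. By (1), both lie within $O_P(\Delta)$ of $\hat K$. So the posterior mass outside the window $|k-K|\le M\Delta$ is small in expectation when $M$ is large.

With probability tending to one this window lies in $[K_0,2K_0]$, and the prior is constant on it up to a factor $1+o(1)$. Since \eqref{eq:tv} holds along every sequence, it holds uniformly on the window. With $h_k=(k-K)/\Delta$, we obtain
\[
\sum_{|k-K|\le M\Delta}\Big|\frac{dP_k}{dP_K}-e^{h_kZ_K-h_k^2/2}\Big|=o_P(\Delta).
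\]
So on the window the posterior is asymptotically proportional to $\exp(-(h_k-Z_K)^2/2)$. Use \eqref{eq:onestep} and let $M\to\infty$.
\end{proof}

\section{Results for Specific Models}\label{sec:models}

We now compute $r$ in four models. In each corollary, Theorems~\ref{thm:lan} and~\ref{thm:count} apply as soon as $r\to\infty$. We write $s(\lambda)=t\lambda/(1+t\lambda)$. The proofs are in Appendix~\ref{apd:models}.

\paragraph{Latent Dirichlet allocation.}
Take $D$ documents, a vocabulary of size $V$, and topics $\mu_k\sim\mathrm{Dir}(\beta,\dots,\beta)$. Let $\gamma_{dk}$ be independent $\mathrm{Gamma}(\alpha,1)$ variables. Each of $N$ tokens picks a pair $(d,k)$ with probability proportional to $\gamma_{dk}$, and then a word from $\mu_k$. We observe its document and its word. This is the Gamma--Poisson form of the model \cite{Can04}. Given the document lengths, it is exactly LDA with symmetric parameters $\alpha$ and $\beta$.

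\begin{corollary}\label{cor:lda}
Fix $\alpha,\beta,c>0$. This model is a $K$-component mixture with $a=D\alpha$. With $\lambda_D=1/(D\alpha+1)$ and $\lambda_V=1/(V\beta+1)$,
\[
r=(D-1)s(\lambda_D)^2+(V-1)s(\lambda_V)^2+(D-1)(V-1)s(\lambda_D\lambda_V)^2 .
\]
Conditions (A1)--(A3) hold if $N\le K^{2-c}$ and $N\le K^{1+o(1)}\min\{D,V\}$.
\end{corollary}

Here $Q$ is an affine function of three counts: the pairs of tokens that share a document, a word, or both. In this range, if $V\to\infty$, then $N\gg K\sqrt V$ tokens suffice for $\hat K/K\to1$. This is far fewer than the $K(V-1)$ parameters of the topics.

\paragraph{Single-topic model.}
Now each observation is a document of $L$ words, all drawn from one topic $\mu_k\sim\mathrm{Dir}(\beta,\dots,\beta)$. The number of topics may exceed $V$.

\begin{corollary}\label{cor:single}
Fix $L,\beta,a$ and $c>0$. Then
\[
r=\sum_{j=1}^L\binom{V+j-2}j\,s\Big(\prod_{i=0}^{j-1}\frac{L-i}{V\beta+L+i}\Big)^2 .
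\]
Conditions (A1)--(A3) hold if $N\le K^{O(1)}$ and $\tr S\le K^{1-c}$.
\end{corollary}

\paragraph{Gaussian mixture model.}
As in \cite{CHL15}, the components are $\mathcal N(\mu_k,\sigma^2I_m)$ with $\mu_k\sim\mathcal N(0,\sigma_\mu^2I_m)$. We do not need their condition $m\ge K$. Let $a$ be fixed and $\rho=\sigma_\mu^2/(\sigma_\mu^2+\sigma^2)$.

\begin{corollary}\label{cor:gmm}
We have $r=\sum_{j\ge1}\binom{m+j-1}js(\rho^j)^2$. Conditions (A1)--(A3) hold for $N\le K^{1+c}$, with $c>0$ fixed, in each of the following cases:
\begin{enumerate}[(i)]
\item $\rho$ is fixed, $m=o(\log K)$, and $c<\frac12\log(1/\rho)$;
\item $\rho\to0$, $m\rho=o(\log K)$, and $c<1$.
\end{enumerate}
In case (i), if $m$ is fixed and $N/K\to\infty$, then
\[
\frac\Delta K\sim\sqrt{2\,m!}\,\Big(\frac{\log(1/\rho)}{\log(N/K)}\Big)^{m/2}.
\]
\end{corollary}

On the line, halving the width of the posterior of $K$ thus requires raising $N/K$ to the fourth power.

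\paragraph{Gaussian mixtures on the torus.}
Here we can follow the problem up to exact recovery. The means are uniform on $(\mathbb R/2\pi\mathbb Z)^m$, and the noise is $\mathcal N(0,\sigma^2I_m)$ modulo $2\pi$.

\begin{theorem}\label{thm:torus}
Fix $m\ge2$ and $\sigma,a,\gamma>0$, and let $\log N\sim K^\gamma$.
\begin{enumerate}[(1)]
\item If $\gamma<2/m$, then Theorems~\ref{thm:lan} and~\ref{thm:count} apply, with $\Delta\asymp K^{1-\gamma m/4}$.
\item If $\gamma>2/m$, then thresholding the singular values of an empirical moment matrix returns $K$ exactly, with probability tending to one.
\end{enumerate}
\end{theorem}

As $\gamma$ increases to $2/m$, the exponent of the optimal error decreases to $1/2$. Beyond that point the error is zero. So each of the two ideas of \cite{CHL15} is optimal on one side of the transition: the sizes of the spectral coefficients before it, and the count of singular values after it.

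For $m\ge3$ and $\gamma$ slightly above $2/m$, conditions (A2) and (A3) hold and $\Delta\to\infty$, yet $K$ is recovered exactly. There $\|\xi\|^2\asymp K^{\gamma m/2}$. Hence Theorem~\ref{thm:lan} becomes false if $K^{1-\eta}$ is replaced by $K^{1+\eta}$ in (A1).

\section{Discussion and Conclusions}\label{sec:disc}

\subsection{Generalization to an Unknown Dirichlet Parameter}

Like \cite{CHL15}, we have taken the hyperparameters as known. The statistic $Q$ measures $K$ only through $t$, that is, through $K/(1+1/a)$. Our method also shows that, when few singular values are visible, nothing else in the sample separates $K$ from $a$.

\begin{theorem}\label{thm:unknown}
Fix $a,a'>0$. Assume (A1), (A2), $r\to\infty$ and $r\le K^{o(1)}$. Let
\[
K'=\Big\lfloor K\,\frac{1+1/a'}{1+1/a}\Big\rfloor .
\]
Then the laws of the sample under $(K,a)$ and under $(K',a')$ are at total variation distance $o(1)$.
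\end{theorem}
\begin{proof}
Let $w,w'$ be independent weight vectors from the two models. We scale both with the value of $t$ for $(K,a)$. In either vector, a fixed set holding a fraction $x$ of the indices has $\sum w_k$ and $\sum v_k^2$ equal to $x+O_P(K^{-1/2})$.

Choose a set $I_0$ of pairs of indices of $w$, and disjoint sets $I'_0,I'_1$ of pairs of indices of $w'$. Let each hold a fraction $1/\log K+O(1/K)$ of the indices. Form $w^*$ from $w'$ by replacing the entries in $I'_0$ with those of $w$ in $I_0$, keeping $I'_1$, and rescaling the rest to total mass one. Then $\|v^*\|^2=1+O_P(K^{-1/2})$. Condition as in the proof of Theorem~\ref{thm:lan}, using $a'$ for the second reservoir. Then $(w,w^*)$ and $(w^*,w')$ are matched pairs. With probability tending to one, the two values of $\nu$ in each pair differ by at most $K^{-1/3}$.

Consider one such pair. The components are independent and identically distributed, so we may place the two sets of main weights on disjoint indices. Split each set into $M=\lceil\log^2K\rceil$ groups, each carrying a share $1/M$ of $w_{\rm m}$ and of $\nu$, up to $K^{-1/3}$. A random split achieves this, by Chebyshev's inequality.

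Exchange the groups one at a time. Multiply the outgoing weights by $\cos\tau$ and the incoming weights by $\sin\tau$, for $0\le\tau\le\pi/2$. The total main weight stays below $w_{\rm m}+\kappa$. Also $\dot\nu=O(K^{-1/3})$ and $\sum|\dot v_k|v_k=O(1)$. By \eqref{eq:s1}, on $\cG$ the total change in $\E G(y)$ is $\lp MK^{-\eta/3}\sqrt r$. This tends to zero uniformly in $F$.
\end{proof}

Taking $a'$ small makes $K'/K$ as large as we like. The theorem covers Gaussian mixtures of fixed dimension in the range of Corollary~\ref{cor:gmm}(i). There, an upper bound on $K$ of the right order is available only because $a$ is assumed known.

\subsection{Conclusion}

For overlapping components drawn from a known prior, $r$ visible singular values determine $K$ to relative accuracy $\sqrt{2/r}$ and no better. A quadratic statistic attains this accuracy and reproduces the Bayesian posterior. To first order, higher moments and marginal likelihoods add nothing.

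The results have limits. They are asymptotic, they average over the components, and they assume that the prior is correct. The estimator needs $K$ to be known within a constant factor. For LDA we cover random document lengths and corpora of at most $K^{2-c}$ tokens.

Two regimes remain open. One is the critical window $\tr S=K^{1+o(1)}$, where the error falls from about $\sqrt K$ to zero on the torus. The other is that of high-dimensional components which violate (A1) or (A2) but still cannot be located.

\begin{thebibliography}{MOO10}\small
\bibitem[BC16]{BC16} V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli}, 22, 2016.
\bibitem[BBW20]{BBW20} X. Bing, F. Bunea and M. Wegkamp. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. \emph{Bernoulli}, 26, 2020.
\bibitem[BNJ03]{BNJ03} D. Blei, A. Ng and M. Jordan. Latent Dirichlet allocation. \emph{JMLR}, 3, 2003.
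\bibitem[CCB21]{CCB21} D. Cai, T. Campbell and T. Broderick. Finite mixture models do not reliably learn the number of components. \emph{ICML}, 2021.
\bibitem[Can04]{Can04} J. Canny. GaP: a factor model for discrete data. \emph{SIGIR}, 2004.
\bibitem[Cha06]{Cha06} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 34, 2006.
\bibitem[CHL15]{CHL15} D. Cheng, X. He and Y. Liu. Model selection for topic models via spectral decomposition. \emph{AISTATS}, 2015. arXiv:1410.6466.
\bibitem[DG97]{DG97} D. Dacunha-Castelle and E. Gassiat. The estimation of the order of a mixture model. \emph{Bernoulli}, 3, 1997.
\bibitem[GN26]{GN26} E. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.
\bibitem[GHN21]{GHN21} A. Guha, N. Ho and X. Nguyen. On posterior contraction of parameters and interpretability in Bayesian mixture modeling. \emph{Bernoulli}, 27, 2021.
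\bibitem[HNW24]{HNW24} Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem[JWX25]{JWX25} S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.
\bibitem[JCL20]{JCL20} J. H. Jung, H. W. Chung and J. O. Lee. Weak detection in the spiked Wigner model with general rank. arXiv:2001.05676, 2020.
\bibitem[KZ09]{KZ09} K. Khare and H. Zhou. Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. \emph{Ann. Appl. Probab.}, 19, 2009.
\bibitem[KM21]{KM21} C. Kwon and E. Mbakop. Estimation of the number of components of nonparametric multivariate finite mixture models. \emph{Ann. Statist.}, 49, 2021.
\bibitem[LY00]{LY00} L. Le Cam and G. L. Yang. \emph{Asymptotics in Statistics}. Second edition, Springer, 2000.
\bibitem[LZ26]{LZ26} X. Liu and H. Zhang. Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657, 2026.
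\bibitem[MH18]{MH18} J. Miller and M. Harrison. Mixture models with a prior on the number of components. \emph{JASA}, 113, 2018.
\bibitem[MOO10]{MOO10} E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171, 2010.
\bibitem[Nob94]{Nob94} A. Nobile. \emph{Bayesian Analysis of Finite Mixture Distributions}. PhD thesis, Carnegie Mellon University, 1994.
\bibitem[OL23]{OL23} I. Ohn and L. Lin. Optimal Bayesian estimation of Gaussian mixtures with growing number of components. \emph{Bernoulli}, 29, 2023.
\bibitem[RG97]{RG97} S. Richardson and P. Green. On Bayesian analysis of mixtures with an unknown number of components. \emph{JRSS B}, 59, 1997.
\bibitem[Tro15]{Tro15} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem[Waa07]{Waa07} R. Waagepetersen. An estimating function approach to inference for inhomogeneous Neyman--Scott processes. \emph{Biometrics}, 63, 2007.
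\bibitem[Whi53]{Whi53} P. Whittle. Estimation and information in stationary time series. \emph{Ark. Mat.}, 2, 1953.
\end{thebibliography}

\appendix

\section{Tail Bounds}

\subsection{Tail Bound for the Mixture Density}

\begin{lemma}\label{lem:density}
Let $w$ be a nonrandom probability vector with $\max_kw_k\lp1/K$. Let $R=\sum_kw_kR_{\theta_k}$ and $\delta=1/\log K$. Then
\[
N\,\E\int_{\{|R-1|>\delta\}}(1+R^2)f\lp K^{-\eta}.
\]
\end{lemma}
\begin{proof}
Let $\ell=K^{1-\eta}/\log N$ and fix $x$. Write $R(x)-1=\Sigma_1+\Sigma_2$, where $\Sigma_1$ and $\Sigma_2$ are the centered weighted sums of $R_{\theta_k}\one_{R_{\theta_k}\le\ell}$ and of $R_{\theta_k}\one_{R_{\theta_k}>\ell}$. Since $N\|w\|^2\lp t$, condition (A2) gives $N\,\E\int\Sigma_2^2f\lp K^{-\eta}$.

The terms of $\Sigma_1$ are bounded by $\ell\max_kw_k\lp K^{-\eta}/\log N$. The variance of $\Sigma_1$ obeys the same bound, because $\E R_\theta(x)=1$. Integrating Bernstein's inequality gives $\E[\Sigma_1^2;|\Sigma_1|>\delta/2]\le N^{-K^{\eta/2}}$ for large $K$.

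On $\{|R-1|>\delta\}$ we have $1+R^2=O(\delta^{-2})(R-1)^2$ and
\[
|R-1|\le2|\Sigma_2|+|\Sigma_1|\one_{|\Sigma_1|>\delta/2}.
\]
The lemma follows.
\end{proof}

\subsection{Tail Bound for the Reservoir Covariance}

\begin{lemma}\label{lem:cov}
Inequality \eqref{eq:good} holds with probability tending to one.
\end{lemma}
\begin{proof}
We always have $I-S\succeq(1+t\lambda_1)^{-1}I$. We prove a second lower bound, of order $((1+a)\log K)^{-1}$. By (A3), the larger of the two is $K^{-o(1)}$.

Let $\zeta_i=\xi_{2i-1}-\xi_{2i}$. Let $\bar\zeta_i=\zeta_i$ if both vectors have squared norm at most $K^{1-\eta}$, and $\bar\zeta_i=0$ otherwise. By (A1), the positive operator $2S-\E[\bar\zeta_i\otimes\bar\zeta_i]$ has trace at most $8K^{-\eta}$.

We use the intrinsic-dimension Bernstein inequality \cite[Theorem 7.7.1]{Tro15}. Let $\mathbf X_i$ be independent centered symmetric matrices with $\mathbf X_i\preceq bI$ and $\sum\E\mathbf X_i^2\preceq\mathbf V$. Then for $x\ge\|\mathbf V\|_{\rm op}^{1/2}+b/3$,
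\[
\Pr\Big(\lambda_{\max}\Big(\sum\mathbf X_i\Big)\ge x\Big)\le\frac{4\tr\mathbf V}{\|\mathbf V\|_{\rm op}}\exp\Big(-\frac{x^2/2}{\|\mathbf V\|_{\rm op}+bx/3}\Big).
\]
It extends to $\ell^2$ by taking finite sections. Apply it with
\[
\mathbf X_i=\frac{\E[\bar\zeta_i\otimes\bar\zeta_i]-\bar\zeta_i\otimes\bar\zeta_i}n,\qquad b=\frac2n,\qquad\mathbf V=\frac{8K^{1-\eta}}n(S+e_1\otimes e_1),\qquad x=\frac14 .
\]
By \eqref{eq:rsmall} the bound is $O(K\exp(-K^{\eta/2}))$. So with probability tending to one, $n^{-1}\sum\zeta_i\otimes\zeta_i\succeq2S-\frac12I$.

Put $\varepsilon=nN/(16tK^2(1+a))\asymp((1+a)\log K)^{-1}$. Since $\bar w_i\ge1/K$,
\[
CC^*+I-S\succeq\varepsilon\big(2S-\tfrac12I\big)+\varepsilon(I-S)\succeq\tfrac\varepsilon2I.\qedhere
\]
\end{proof}

\section{Variance Calculation}\label{apd:var}

We prove Lemma~\ref{lem:var}, conditionally on the weights. Let $\delta=1/\log K$ and $B=\{|R-1|>\delta\}\cup B_0$. Lemma~\ref{lem:density}, applied to $R$ and to $q$, gives
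\begin{equation}\label{eq:B}
N\,\E\int_B(1+R^2)f\lp K^{-\eta}.
\end{equation}
In particular, with probability tending to one no observation falls in $B$.

Define the operator $\Xi=\kappa^{-1}\int_B(\chi\otimes\chi)f$. We have $\|\chi(x)\|^2\le t\,\E R_\theta(x)^2$. Splitting this expectation at the level in (A2) gives $\kappa\tr\Xi\le tKf(B)+K^{-\eta}$. Hence
\begin{equation}\label{eq:Xi}
\E\tr\Xi\lp K^{-\eta}.
\end{equation}

\subsection{Variance Due to the Components}

Let $Y^+=S^{1/2}\sum_kv_k\xi_k$, summed over all components. Then $Y^+=\sqrt N\int\chi Rf$, and
\[
\|Y^+\|^2=\sum_kv_k^2\ip{\xi_k}{S\xi_k}+\sum_{k\ne l}v_kv_l\ip{\xi_k}{S\xi_l}.
\]
The variable $\ip\xi{S\xi}$ has mean $r$ and is at most $\|\xi\|^2$. Its part on $\{\|\xi\|^2\le K^{1-\eta}\}$ has second moment at most $K^{1-\eta}r$. The other part has mean at most $K^{-\eta}$. Since $\sum v_k^4\lp1/K$, the diagonal sum is $r\|v\|^2+o_P(\sqrt r)$.

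Off the diagonal, terms with different unordered pairs are orthogonal, and $\E\ip{\xi_k}{S\xi_l}^2\le r$. So the second sum has variance $O(r)$, and its terms that involve the reservoir have total variance $o(r)$. Let $T_1,T_2,T_3$ be the three terms of \eqref{eq:T}. As $\nu\to1$, we conclude that
\begin{equation}\label{eq:Yplus}
\|Y^+\|^2=r\|v\|^2+T_3+o_P(\sqrt r),\qquad\E\|Y^+\|^2=O(r),\qquad\E\|Y^+-Y/\nu\|^2=o(r).
\end{equation}

\subsection{Variance Due to Sampling}

Now condition on the components as well. Let $\bar\chi=\omega\int_{B^c}\chi Rf$ and $U_i=\chi(X_i)\one_{X_i\notin B}-\bar\chi$. The $U_i$ are independent and centered. By Bessel's inequality, $\|\int_B\chi Rf\|^2\le\int_BR^2f$. Also $1-\omega=o_P(1/N)$. So \eqref{eq:B} and \eqref{eq:rsmall} give
\[
\|\sqrt N\bar\chi-Y^+\|=o_P(1).
\]
When no observation falls in $B$, the Hoeffding decomposition of $Q$ reads
\begin{equation}\label{eq:hoeff}
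Q=\frac1N\sum_{i\ne i'}\ip{U_i}{U_{i'}}+\frac{2(N-1)}N\sum_i\ip{U_i}{\bar\chi}+(N-1)\|\bar\chi\|^2 .
\end{equation}
Since $r=o(N)$, the last term is $\|Y^+\|^2+o_P(\sqrt r)$.

The $W_i$ are also centered, because $\int\chi f=0$. Off $B$ we have $\tilde R=R\in[1-\delta,1+\delta]$, and on $B$ we have $\tilde R\ge\kappa$. Therefore
\[
\mathrm{Cov}(U_i)\preceq2A,\qquad\mathrm{Cov}(W_i)\preceq2A+\Xi,\qquad\mathrm{Cov}(U_i-W_i)\preceq2\delta^2A+\Xi .
\]
The first term of \eqref{eq:hoeff} minus $T_1$ equals $N^{-1}\sum_{i\ne i'}\ip{U_i-W_i}{U_{i'}+W_{i'}}$. Its conditional second moment is at most
\[
2\tr\big(\mathrm{Cov}(U_1-W_1)\,\mathrm{Cov}(U_1+W_1)\big)=O(\delta^2r)+o_P(1),
\]
by \eqref{eq:Xi} and $\tr A^2\le r$.

The second term of \eqref{eq:hoeff} minus $T_2$ is centered. Its conditional variance is at most a constant times
\[
\|\mathrm{Cov}(U_1-W_1)\|_{\rm op}\,\|Y/\nu\|^2+\|\mathrm{Cov}(U_1)\|_{\rm op}\,\big\|(1-N^{-1})\sqrt N\bar\chi-Y/\nu\big\|^2,
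\]
which is $o_P(r)$. With \eqref{eq:Yplus}, this proves $Q=r\|v\|^2+T+o_P(\sqrt r)$.

For uniform integrability, note that $\E T_3^2=O(r)$. The conditional second moments of $T_1$ and $T_2$ are at most $2\|\mathrm{Cov}(W_1)\|^2$ and $O(\|\mathrm{Cov}(W_1)\|_{\rm op}\|Y\|^2)$. Hence $\E[T^2;\tr\Xi\le1]=O(r)$. We also always have $\mathrm{Cov}(W_1)\preceq A/\kappa$, so $\E T^2\lp r$. By the Cauchy--Schwarz inequality and \eqref{eq:Xi}, $\E[|T|;\tr\Xi>1]=o(\sqrt r)$.

For the last claim of the lemma, take $B_0=\emptyset$ and $\omega=1$. Then \eqref{eq:B} and \eqref{eq:hoeff} still hold, and $\|Y^+\|^2=r\|v\|^2+O_P(\sqrt r)$. The first two terms of \eqref{eq:hoeff} are $O_P(\sqrt r)$, because $\mathrm{Cov}(U_i)\preceq2A$. \qed

\section{Theoretical Results for the Specific Models}\label{apd:models}

\subsection{Topic Models}

Suppose that $N\le K^{O(1)}$, that $\tr S\le K^{1-c}$, and that $\sup_j\|\phi_j\|_{L^p}$ and $\|R_\theta(X)\|_{L^p}$ are bounded for each fixed $p$. By Minkowski's inequality, the $L^p$ norm of $\|\xi\|^2$ is $O(\tr S)$. Markov's inequality with a large $p$ then gives (A1) and (A2). We check these hypotheses in both models.

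\begin{proof}[Proof of Corollary~\ref{cor:single}]
The spectrum is classical \cite{KZ09}. The $\lambda_j$ are the nontrivial eigenvalues of the self-adjoint operator $P\mapsto\E[\E[P(\mu)\mid X]\mid\mu]$. By conjugacy, this operator multiplies a monomial of degree $j$ by $\prod_{i<j}(L-i)/(V\beta+L+i)$, up to terms of lower degree. Its eigenfunctions are therefore the orthogonal polynomials on the simplex. There are $\binom{V+j-2}j$ of degree $j$.

Polynomials of degree at most $L$ in independent copies of a variable with all moments finite satisfy $\|P\|_{L^p}\le C\|P\|_{L^2}$, with $C$ independent of the number of variables \cite[Section 3]{MOO10}. The same holds under the Dirichlet law. Indeed, write $\mu=\gamma/\|\gamma\|_1$ with independent $\mathrm{Gamma}(\beta,1)$ coordinates. Then $\|\gamma\|_1^LP(\mu)$ is a polynomial in $\gamma$. Since $\|\gamma\|_1$ is independent of $\mu$, this factor can only increase the ratio of the two norms.

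This bounds $\|\phi_j\|_{L^p}$. For fixed $x$, the function $R_\mu(x)$ is a nonnegative polynomial of degree $L$ with mean one. The same inequality and H\"older's inequality bound all of its moments.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lda}]
Put $w_k\propto\sum_d\gamma_{dk}$ and $\vartheta_k=(\gamma_{dk})_d/\sum_d\gamma_{dk}$. Then $w\sim\mathrm{Dir}(D\alpha,\dots,D\alpha)$. The $\vartheta_k$ are $\mathrm{Dir}(\alpha,\dots,\alpha)$ on the $D$ documents, independent of each other and of $w$. A token has law $\sum_kw_k\,\vartheta_k\otimes\mu_k$.

So the component family is the tensor product of two single-topic families with $L=1$. Eigenvalues, singular functions and $L^p$ norms multiply. This gives the formula for $r$ and the moment bounds. Finally, $\tr S\le t\,\E R_\theta(X)^2=O(N/K)$, and $t\lambda_1=O(N/(K\min\{D,V\}))$.
\end{proof}

\subsection{Gaussian Mixtures}

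\begin{proof}[Proof of Corollary~\ref{cor:gmm}]
Standardize $\theta$ and $x$, so that their coordinates have correlation $\sqrt\rho$. By Mehler's formula, the singular functions are the Hermite polynomials, and those of degree $j$ have eigenvalue $\rho^j$.

Let $\gamma\in(0,1]$ and $\varrho=\rho^\gamma$. From $s_j\le(t\lambda_j)^\gamma$ and Mehler's formula,
\[
\|\xi(\theta)\|^2\le t^\gamma(1-\varrho^2)^{-m/2}\exp\Big(\frac{\varrho\|\theta\|^2}{1+\varrho}\Big).
\]
In case (i), this gives $\E\|\xi\|^{2p}\lp K^{c\gamma p}$ for fixed $p<(1+\varrho)/(2\varrho)$. By Markov's inequality, (A1) holds for some $\eta$ if $c\gamma<1-1/p$. Such a $p$ exists when
\[
c\gamma<\frac{1-\varrho}{1+\varrho}=\tanh\Big(\frac\gamma2\log\frac1\rho\Big),
\]
and this is true for small $\gamma$. In case (ii), take $\gamma=1$ and $p$ large. The factors that depend on $m$ are then $e^{O(m\rho)}=K^{o(1)}$.

A Gaussian integral gives, for $p<1+\rho^{-1/2}$,
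\[
\E R_\theta(X)^p=\big[(1-\rho)^{p-1}(1-(p-1)^2\rho)\big]^{-m/2}.
\]
For fixed $p$ this is $K^{o(1)}$ in both cases. So (A2) holds if we can take $p>2+c$. In case (i) we can, because $\frac12\log(1/\rho)\le\rho^{-1/2}-1$. In case (ii) any fixed $p$ is allowed.

For fixed $m$ and $\rho$, the numbers $s(\rho^j)$ approach $1$ and $0$ geometrically on the two sides of $j_*=\log t/\log(1/\rho)$. Hence $r\sim j_*^m/m!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
(1) The singular functions are sines and cosines, with eigenvalues $e^{-\sigma^2\|j\|^2}$ for $j\in\mathbb Z^m\setminus\{0\}$. So $\|\xi\|^2=\tr S\sim r\asymp K^{\gamma m/2}$, and $R_\theta$ is bounded. Since $\gamma<2/m\le1$, the events in (A1) and (A2) are empty for small $\eta$.

(2) We use a Toeplitz moment matrix and bound its spectrum by interpolation, as in \cite{DG97,GN26}. Fix $\gamma'\in(2/m,\gamma)$ and let $M=\lceil(\log N)^{\gamma'/(2\gamma)}\rceil$. Consider the matrix with entries $\sum_kw_ke^{\mathrm i\ip{j-j'}{\theta_k}}$, for $j,j'\in\{-M,\dots,M\}^m$. It equals $\mathbf O\,\mathrm{diag}(w)\,\mathbf O^*$ with $\mathbf O_{jk}=e^{\mathrm i\ip j{\theta_k}}$, so its rank is at most $K$.

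Estimate each entry by the sample mean of $e^{\sigma^2\|j-j'\|^2/2}e^{\mathrm i\ip{j-j'}X}$. The Frobenius error is $O_P(N^{-1/2}e^{O(M^2)})=o_P(N^{-1/4})$. We show that the $K$-th singular value of the true matrix is at least $e^{-O(\log^2K)}$. Thresholding at $N^{-1/4}$ then returns $K$.

With probability tending to one, union bounds give three facts. All weights are at least $K^{-O(1)}$. All pairs of means are at distance at least $K^{-3}$. Each mean has at most $\log K$ others within distance $K^{-1/m}$; call these its neighbors.

Fix $k$. Take the Fourier series of a wrapped Gaussian centered at $\theta_k$, with standard deviation $K^{-1/m}/\log^2K$. Truncate it at degree $M/2$ and normalize it to equal one at $\theta_k$. The result is bounded by one, and it is $e^{-\Omega(\log^4K)}$ at distance more than $K^{-1/m}$ from $\theta_k$. For each neighbor $\theta_l$, multiply by $e_l(\theta)/e_l(\theta_k)$, where
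\[
e_l(\theta)=\sum_{i=1}^m\big(1-\cos(\theta^{(i)}-\theta_l^{(i)})\big).
\]
We obtain a trigonometric polynomial of degree at most $M$ in each variable, bounded by $e^{O(\log^2K)}$. It equals one at $\theta_k$ and has modulus at most $1/(2K)$ at every other mean.

Let the rows of $\mathbf P$ be the coefficient vectors of these $K$ polynomials. Then $\|\mathbf P\mathbf O-I\|_{\rm op}\le\frac12$, and $\|\mathbf P\|\le e^{O(\log^2K)}$ by Parseval's identity. Hence $\sigma_K(\mathbf O)\ge e^{-O(\log^2K)}$. With the lower bound on the weights, this proves the claim.
\end{proof}

\end{document}
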